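# The Error Bound for Hybrid Distributed Reinforcement Learning: A Short Proof for Large Fleets and a Counterexample for Small Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—Riviere, Rahili, and Chung bound the expected distance between a taxi's distributed Q-value estimate and the Bellman solution. Their theorem is false as stated, so it has no proof at full strength. We give a proof of a few lines for exactly the fleet sizes at which it is true. Let $\kappa$ be the Euclidean Lipschitz constant of the map from rewards to optimal Q-values. With $n_q$ state-action pairs and discount factor $\gamma$, it lies between $\gamma^2\sqrt{n_q}/(1-\gamma)$ and $\sqrt{n_q}/(1-\gamma)$. Under their assumptions, with a nonnegative consensus rate, the bound holds for all admissible data if and only if there are at least $\kappa$ taxis. For fleets of any size, one induction gives a second bound under two extra hypotheses. The rewards, graphs, gains, and sampling must be independent of the measurement noise, and the gains must be common to all taxis or no larger than their self-weights. With constant rewards, the second bound implies the original one if the gains are small enough or the transition operator is linear.**

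***Index Terms*—Distributed Algorithms, Dynamic Programming, Q-learning, Bellman Residual**

## I. Introduction

In the ridesharing algorithm of Riviere, Rahili, and Chung [1], a central node solves a Markov Decision Process (MDP) and sends the solution to $n_i$ taxis. The taxis then follow a changing reward by temporal difference (TD) steps and neighbor averaging. An error bound determines when the central node must intervene again. This bound is the main result of [1], Theorem 5 there:

$$
\mathrm E\|\hat Q^i_t-Q^*_t\|\le \frac{n_i\delta_{\rm e}}{\lambda}\bigl(1-\sigma_{\rm s}^t\bigr)+\delta_{\rm h},
\qquad
\sigma_{\rm s}\triangleq1-\lambda,\quad
\delta_{\rm h}\triangleq\frac{2\sqrt{n_q\varsigma}}{\underline\alpha(1-\gamma)}. \tag{1}
$$

Here $\delta_{\rm e}$ bounds the Bellman residuals of the estimates and $\lambda$ is the smallest algebraic connectivity of the communication graphs. The constant $\varsigma$ bounds the noise variance, and $\underline\alpha$ is the smallest learning rate.

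The derivation in [1] passes through four theorems, using a Laplacian eigenbasis, a centralized comparison process, and stochastic contraction theory. One step loses the motion of the target: the proof of [1, Thm. 4] replaces $Q^*_{t+1}$ by $\mathcal R_t+\gamma\mathcal TQ^*_t$, which equals $Q_t^*$. We show that (1) can in fact fail. We also show that, at the fleet sizes where it is valid, it needs none of this machinery.

*Literature Review:* We know of no other proof of (1). The later paper [2] states a different bound for a different algorithm, in which taxis share reward samples.

The idea behind our main proof is not new. Bounding an error by a Bellman residual is classical [3], and Lipschitz dependence of optimal values on rewards is studied in [4]. Touati and Ollivier [5] combine the two as we do, by viewing an arbitrary table as the optimal Q-function of a perturbed reward. What we add is that this idea proves (1) for large fleets, and that the fleet size it requires is exactly the necessary one.

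Distributed Q-learning is analyzed in [6], [7], [8]. Lim and Lee [7, Lemma 3.3] keep the iterates bounded by requiring each gain to be at most the agent's self-weight. Our second proof uses this condition and runs a boundedness induction on exponential moments. Exponential moments are applied to contractive stochastic approximation in [9], and the maximal inequality we use is standard [10]. The maximization bias in our last example is well known [11], [12].

*Main Contributions:* We work in the model of [1], with $\sigma_{\rm s}\ge0$ and with $\kappa$ the Lipschitz constant defined in (5).

- We prove (1), with its original constants, whenever $n_i\ge\kappa$. For every fleet size it holds with $n_i$ replaced by $\max\{n_i,\kappa\}$ (Theorem 1).
- We construct a counterexample to (1) whenever $n_i<\kappa$ (Theorem 2).
- We prove a bound for any fleet size under an additional independence and gain condition, Assumption 5 (Theorem 3). With constant rewards, and either small gains or a linear transition operator, it implies (1) (Corollary 1).

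Section II fixes the model, Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. Mathematical Preliminaries

### A. Notation and Definition

The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. On $\mathbb R^{n_q}$ they satisfy $\|y\|_\infty\le\|y\|\le\sqrt{n_q}\|y\|_\infty$. Superscripts $i,j$ label the $n_i\ge2$ agents, and $x,y$ also serve as labels for state-action pairs. Time is counted from the latest central update. Logarithms are natural.

### B. Markov Decision Process Formulation

The states form a finite set $S$ of cells. An action $a=(s_p,s_d)\in S\times S$ leads from any cell to $f(s,a)=s_d$, so $n_q=|S|^3$. The discount factor is $\gamma\in(0,1)$. The rewards $\mathcal R_t\in\mathbb R^{n_q}$ are arbitrary, as [1] allows. Put

$$(\mathcal TQ)(s,a)=\max_{a'}Q(f(s,a),a').$$

A maximum moves by no more than its arguments do, so

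$$\|\mathcal TQ-\mathcal TQ'\|_\infty\le\|Q-Q'\|_\infty. \tag{2}$$

By Banach's fixed point theorem, the equation $Q=R+\gamma\mathcal TQ$ has a unique solution $\Phi(R)$ for each $R$. The Bellman solution at time $t$ is $Q_t^*=\Phi(\mathcal R_t)$.

### C. Q-learning Formulation

Every agent starts from $\hat Q_0^i=Q_0^*$ and applies

$$
\hat Q^i_t=\sum_jA_t(i,j)\hat Q^j_{t-1}
+\alpha^i_tH^i_t\bigl(\mathcal R_t+v_t+\gamma\mathcal T\hat Q^i_{t-1}-\hat Q^i_{t-1}\bigr). \tag{3}
$$

The terms are as follows:

- $A_t$ is a doubly stochastic weight matrix, with Laplacian $L_t=I-A_t$.
- $H_t^i$ is a diagonal zero-one matrix marking the pairs sampled by agent $i$.
- $\alpha_t^i$ is a diagonal gain with entries in $[0,1)$. Its entries on sampled pairs are at least $\underline\alpha>0$. In [1] it is a Kalman gain.
- The noises $v_t\sim\mathcal N(0,\Sigma_t)$ are independent over time and common to all agents, with $\Sigma_t\preceq\varsigma I$ and $\varsigma>0$.

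Equation (3) is [1, (8)–(9)], with $\mathcal T$ applied to the previous estimate as in the TD rule [1, (3)]. As printed, [1, (9)] applies $\mathcal T$ to the current estimate, and [1, (11)] applies it to the fleet average. Theorems 1 and 2 hold under all three readings. The other results concern (3).

### D. Assumptions

The assumptions of [1] are the following.

**Assumption 1.** *The graphs are connected, and $\lambda\triangleq\inf_t\lambda_2(L_t)\in(0,1]$.*

**Assumption 2.** *The graphs are undirected, and hence balanced.*

**Assumption 3.** *The residuals $\rho_t^i\triangleq\mathcal R_t+\gamma\mathcal T\hat Q^i_t-\hat Q^i_t$ are bounded: $\delta_{\rm e}\triangleq\sup_{t,i}\|\rho_t^i\|<\infty$.*

**Assumption 4.** *For some $\boldsymbol T$, each state-action pair is sampled in every window of $\boldsymbol T$ steps.*

The condition $\lambda\le1$ says that $\sigma_{\rm s}\ge0$. It is implicit in [1], where $\sigma_{\rm s}$ bounds a singular value.

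When the residuals are random, $\delta_{\rm e}$ may be read as an almost sure bound, as $\mathrm E\sup_{t,i}\|\rho^i_t\|$, or as $\sup_{t,i}\mathrm E\|\rho_t^i\|$. Theorem 1 holds for the last and smallest of these. The counterexample in Theorem 2 is deterministic, so there the three readings agree.

## III. Main Results

The first two subsections determine the fleet sizes for which (1) is valid. The third treats all fleet sizes under an extra assumption.

### A. Large Fleets: The Residual as a Change of Reward

Applying (2) to the equations for $\Phi(R)$ and $\Phi(R')$ gives

$$\|\Phi(R)-\Phi(R')\|_\infty\le\|R-R'\|_\infty+\gamma\|\Phi(R)-\Phi(R')\|_\infty .$$

Therefore

$$\|\Phi(R)-\Phi(R')\|_\infty\le\frac{\|R-R'\|_\infty}{1-\gamma}. \tag{4}$$

Comparing the two norms yields

$$
\kappa\triangleq\sup_{R\ne R'}\frac{\|\Phi(R)-\Phi(R')\|}{\|R-R'\|}\le\frac{\sqrt{n_q}}{1-\gamma}. \tag{5}
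$$

This constant depends only on $|S|$ and $\gamma$.

**Theorem 1.** *Under Assumptions 1 and 3, for every agent $i$ and time $t$,*

$$\mathrm E\|\hat Q_t^i-Q_t^*\|\le\kappa\,\delta_{\rm e}\,\frac{1-\sigma_{\rm s}^t}{\lambda}.$$

*Hence (1) holds with $n_i$ replaced by $\max\{n_i,\kappa\}$. It holds as stated if $n_i\ge\kappa$, and in particular if $n_i\ge\sqrt{n_q}/(1-\gamma)$.*

*Proof:* The definition of the residual can be rewritten as $\hat Q_t^i=(\mathcal R_t-\rho_t^i)+\gamma\mathcal T\hat Q_t^i$. Thus $\hat Q_t^i=\Phi(\mathcal R_t-\rho_t^i)$, while $Q_t^*=\Phi(\mathcal R_t)$. By (5),

$$\mathrm E\|\hat Q_t^i-Q_t^*\|\le\kappa\,\mathrm E\|\rho_t^i\|\le\kappa\delta_{\rm e}.$$

For $t\ge1$ we have $(1-\sigma_{\rm s}^t)/\lambda=1+\sigma_{\rm s}+\dots+\sigma_{\rm s}^{t-1}\ge1$. For $t=0$ the error is zero. ∎

This is the entire proof. It allows changing rewards, arbitrary gains, and sampling that depends on the estimates. It does not use the term $\delta_{\rm h}$.

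### B. Small Fleets: The Threshold Is Exact

**Theorem 2.** *Let $n_i<\kappa$, and fix any graphs satisfying Assumptions 1 and 2. There is a deterministic instance satisfying Assumptions 3 and 4 for which (1) fails at $t=1$. Moreover,*

$$\kappa\ge\frac{\gamma^2\sqrt{n_q}}{1-\gamma}.$$

*Proof:* Choose rewards $R,R'$ such that

$$h\triangleq\|R'-R\|>0,\qquad \|\Phi(R')-\Phi(R)\|>n_ih .$$

Set $\mathcal R_1=R'$ and $\mathcal R_t=R$ for $t\neq1$. For $\alpha\in(0,1)$, take

$$H_t^i=I,\qquad\alpha_t^i=\alpha I,\qquad v_t=0,\qquad\varsigma=\alpha^4.$$

The constant gain is the Kalman gain of a suitably tuned filter (Appendix B). Assumption 4 holds with $\boldsymbol T=1$.

All agents hold the same table $\hat Q_t$. By (2) and (3), the displacement $D_t=\hat Q_t-\Phi(R)$ satisfies $D_0=0$ and

$$\|D_t\|_\infty\le(1-\alpha+\alpha\gamma)\|D_{t-1}\|_\infty+\alpha\|\mathcal R_t-R\|_\infty .$$

The last term vanishes except at $t=1$, so $\|D_t\|_\infty\le\alpha h$ for all $t$. The residual equals

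$$(\mathcal R_t-R)+\gamma\bigl(\mathcal T\hat Q_t-\mathcal T\Phi(R)\bigr)-D_t .$$

Hence $\delta_{\rm e}\le h+2\sqrt{n_q}\,\alpha h$, and Assumption 3 holds.

At $t=1$ the right side of (1) is $n_i\delta_{\rm e}+\delta_{\rm h}$. Thus (1) would imply

$$
\|\Phi(R')-\Phi(R)\|-\sqrt{n_q}\,\alpha h\le n_ih\bigl(1+2\sqrt{n_q}\,\alpha\bigr)+\frac{2\sqrt{n_q}\,\alpha}{1-\gamma}.
$$

This is false for small $\alpha$.

Applying $\mathcal T$ to the fleet average changes nothing, since the agents agree. Applying it to the current estimate replaces the bound $\alpha h$ by $\alpha h/(1-\alpha\gamma)$, with the same conclusion.

For the lower bound on $\kappa$, fix a cell $s_0$ and put $a_0=(s_0,s_0)$. Let $R'$ be the indicator of the pair $(s_0,a_0)$, and let $Q=\Phi(R')$. The Bellman equation gives

$$Q(s_0,a_0)\ge1+\gamma Q(s_0,a_0),\qquad Q(s,a)\ge\gamma Q(f(s,a),a_0)\ge\gamma^2Q(s_0,a_0)$$

for all $(s,a)$. Every entry of $Q$ is therefore at least $\gamma^2/(1-\gamma)$. Since $\Phi(0)=0$ and $\|R'\|=1$, the bound follows. ∎

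Together, Theorems 1 and 2 show that, for given $|S|$, $\gamma$, and $n_i$, inequality (1) holds for all data satisfying Assumptions 1–4 if and only if $n_i\ge\kappa$.

### C. Any Fleet: A Bound in Terms of Drift and Noise

Small fleets require a further hypothesis. Let $g_t^i(x)$ be the diagonal entry of $\alpha_t^iH_t^i$ at the pair $x$, and let the constant $\bar\alpha\in(0,1]$ bound all these entries.

**Assumption 5.** *The family $(\mathcal R_t,A_t,\alpha_t^i,H_t^i)_{t,i}$ is independent of the noise sequence $(v_t)$. In addition, either $g_t^i(x)\le A_t(i,i)$ for all $t,i,x$, or $g_t^i(x)$ does not depend on $i$ for any $t,x$.*

This assumption is not made in [1], and it is a real restriction. It excludes choosing customers on the basis of the noisy estimates.

**Theorem 3.** *Under Assumption 5, and without Assumptions 1–4, the iterates (3) satisfy*

$$
\mathrm E\|\hat Q_t^i-Q_t^*\|\le\frac{\sqrt{n_q}}{1-\gamma}\Bigl(\mathrm E\Delta_t+\sqrt{2\bar\alpha\varsigma\log(2n_q)}\Bigr), \tag{6}
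$$

*where $\Delta_t\triangleq\max_{0\le k\le t}\|\mathcal R_k-\mathcal R_t\|_\infty$.*

*Proof:* If the gains do not depend on $i$, the agents always agree, and we may replace each $A_k$ by $I$. So assume $g_k^i(x)\le A_k(i,i)$. Condition on the family in Assumption 5, which leaves only the noise random.

Fix $t$ and $\theta>0$, and put

$$e_k^i=\hat Q_k^i-Q_t^*,\qquad\ell=\log(2n_q),\qquad N(X)=\theta^{-1}\log\mathrm E\exp(\theta X).$$

The elementary properties of $N$ are proved in Lemma 1 of Appendix A. We show by induction on $k\le t$ that, for all $i$, all $x$, and both signs,

$$
N\bigl(\pm e_k^i(x)\bigr)\le M\triangleq\frac{\Delta_t+\gamma\ell/\theta+\theta\bar\alpha\varsigma/2}{1-\gamma}. \tag{7}
$$

For $k=0$ this follows from (4). For the inductive step, write $g=g_k^i(x)$. Subtracting $Q_t^*=\mathcal R_t+\gamma\mathcal TQ_t^*$ in (3) and using (2) gives

$$
\pm e_k^i(x)\le\sum_j\bigl(A_k(i,j)-g\,\mathbb 1_{j=i}\bigr)\bigl(\pm e_{k-1}^j(x)\bigr)
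+g\gamma\|e_{k-1}^i\|_\infty+g\Delta_t\pm g\,v_k(x). \tag{8}
$$

The weights in the sum are nonnegative and total $1-g$. The norm $\|e^i_{k-1}\|_\infty$ is the maximum of $2n_q$ variables covered by (7), so its $N$-value is at most $M+\ell/\theta$. The last term is a centered Gaussian, independent of the others, with variance at most $g\bar\alpha\varsigma$. Lemma 1 now gives

$$
N\bigl(\pm e_k^i(x)\bigr)\le(1-g)M+g\bigl(\gamma M+\gamma\ell/\theta+\Delta_t+\theta\bar\alpha\varsigma/2\bigr)=M.
$$

This proves (7). Taking $k=t$,

$$
\mathrm E\|e_t^i\|_\infty\le N\bigl(\|e_t^i\|_\infty\bigr)\le M+\frac\ell\theta=\frac{\Delta_t+\ell/\theta+\theta\bar\alpha\varsigma/2}{1-\gamma}.
$$

Choose $\theta=\sqrt{2\ell/(\bar\alpha\varsigma)}$, multiply by $\sqrt{n_q}$, and remove the conditioning. ∎

Like (1), the bound (6) is the sum of a term that starts at zero and a noise floor. With a fixed target, it recovers the constant $\delta_{\rm h}$ in two cases.

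**Corollary 1.** *Suppose Assumption 5 holds and the reward is constant in time. Suppose also that either*

*(a) $\underline\alpha^2\,\bar\alpha\log(2n_q)\le2$, or*

*(b) $\mathcal T$ is replaced, in the Bellman equation and in (3), by a fixed stochastic matrix.*

*Then $\mathrm E\|\hat Q_t^i-Q_t^*\|\le\delta_{\rm h}$ for every fleet size. In particular, (1) holds under Assumptions 1–4.*

*Proof:* Here $\Delta_t=0$. In case (a), the right side of (6) is at most $\delta_{\rm h}$.

In case (b), the term $\|e_{k-1}^i\|_\infty$ in (8) can be replaced by the convex combination $\sum_y\mathcal T(x,y)(\pm e^i_{k-1}(y))$. The induction then proves (7) with $\ell=0$, for every $\theta>0$. Averaging the exponential moments for the two signs gives

$$
1+\tfrac12\theta^2\,\mathrm E\bigl[e_t^i(x)^2\bigr]\le\mathrm E\cosh\bigl(\theta e_t^i(x)\bigr)\le\exp\frac{\theta^2\bar\alpha\varsigma}{2(1-\gamma)}.
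$$

Letting $\theta\to0$ yields $\mathrm E[e_t^i(x)^2]\le\bar\alpha\varsigma/(1-\gamma)$. Summing over $x$ and applying Jensen's inequality, we obtain $\mathrm E\|e_t^i\|\le\sqrt{n_q\bar\alpha\varsigma/(1-\gamma)}\le\delta_{\rm h}$. ∎

For example, (a) holds when all gains are at most $1/2$ and $n_q\le4\times10^6$.

## IV. Examples

### A. The GridWorld and Chicago Parameters

Both experiments in [1] use $\gamma=0.8$. In GridWorld, $|S|=6$ and so $\kappa<74$. Theorem 1 therefore proves (1) for the 80-agent fleet.

In the Chicago experiment, $|S|=20$ and so $\kappa>286$, while the fleet has 100 taxis. By Theorem 2, inequality (1) is not a valid guarantee for these parameters. This does not assert that it was violated on the Chicago data.

### B. Failure with an Exactly Matched Gaussian Model

To design its gains, [1] models $Q_t^*$ as a Gaussian random walk. Inequality (1) can fail even when this model is exact and the filter uses the true covariances.

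Take $|S|=1$ and $n_i(1-\gamma)<1$. Let $Q_0^*=0$, $Q_t^*=Q_{t-1}^*+w_t$, and $\mathcal R_t=(1-\gamma)Q_t^*$. The variables $w_t,v_t$ are independent centered Gaussians. For $0<\varepsilon\le1$, their variances are

$$\mathcal W_1=1,\qquad\Sigma_1=\varsigma=\varepsilon^2,\qquad\mathcal W_t=\Sigma_t=\varepsilon^24^{-t}\quad(t\ge2).$$

Every agent samples at every step and starts its filter with zero variance. The common Kalman gain $\alpha_t$ lies in $[1/2,1)$ by Appendix B, so $\delta_{\rm h}\le4\varepsilon/(1-\gamma)$.

The common error $e_t=\hat Q_t-Q_t^*$ and the residual satisfy

$$e_t=\bigl(1-\alpha_t(1-\gamma)\bigr)(e_{t-1}-w_t)+\alpha_tv_t,\qquad\rho_t=-(1-\gamma)e_t .$$

Hence $\sup_t|e_t|\le|e_1|+\sum_{t\ge2}(|w_t|+|v_t|)$, and

$$\mathrm E\sup_t|\rho_t|\le(1-\gamma)\bigl(\mathrm E|e_1|+\varepsilon\bigr).$$

With either expectation reading of $\delta_{\rm e}$, inequality (1) at $t=1$ would give

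$$\bigl(1-n_i(1-\gamma)\bigr)\,\mathrm E|e_1|\le\varepsilon+\frac{4\varepsilon}{1-\gamma}.$$

But $\mathrm E|e_1|\ge\gamma\,\mathrm E|w_1|-\varepsilon$, so this is false for small $\varepsilon$.

### C. The Logarithm in Theorem 3 Is Needed

Take $\mathcal R_t=0$, $H_t^i=I$, $\alpha_t^i=\alpha I$, $\Sigma_t=I$, and $\varsigma=1$. Then $Q_t^*=0$, and all agents hold the centralized TD iterate $\hat Q_t$. Let $q_t=\min_x\mathrm E\hat Q_t(x)$, and let $\mu$ be the expected maximum of $|S|^2$ independent standard Gaussians.

For $t\ge1$, the vector $\hat Q_t-\alpha v_t$ is independent of $v_t$ and has the same mean as $\hat Q_t$. Choosing the action that maximizes $v_t(s,\cdot)$ shows that $\mathrm E\max_a\hat Q_t(s,a)\ge q_t+\alpha\mu$. By (3),

$$q_{t+1}\ge(1-\alpha)q_t+\alpha\gamma(q_t+\alpha\mu).$$

Since $\mathrm E\|\hat Q_t\|\ge\|\mathrm E\hat Q_t\|\ge\sqrt{n_q}\,q_t$, it follows that

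$$\liminf_{t\to\infty}\mathrm E\|\hat Q_t-Q_t^*\|\ge\frac{\alpha\gamma\mu\sqrt{n_q}}{1-\gamma}.$$

As $\mu$ has order $\sqrt{\log n_q}$, the dependence of (6) on $n_q$ has the right order for fixed $\alpha$ and $\gamma$. The lower bound exceeds $\delta_{\rm h}$ once $\alpha^2\gamma\mu>2$. Thus [1, Thm. 4], which bounds the centralized TD error by $\delta_{\rm h}$, can fail even with constant rewards.

## V. Conclusion

Under Assumptions 1–4, inequality (1) is a valid guarantee precisely when $n_i\ge\kappa$. In that range it follows from one observation: each estimate is the exact Bellman solution for a reward within its residual of the true one.

For smaller fleets, the guarantee is restored by replacing $n_i$ with $\kappa$, or with the explicit upper bound $\sqrt{n_q}/(1-\gamma)$. Under Assumption 5, the bound (6) is an alternative that involves neither the residuals nor the connectivity of the graph. We have not extended (6) to sampling that depends on the estimates.

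## Appendix

### A. Exponential Moments

**Lemma 1.** *Fix $\theta>0$. On random variables with all exponential moments finite, $N(X)=\theta^{-1}\log\mathrm E\exp(\theta X)$ has the following properties.*

1. *It is monotone, $N(X+c)=N(X)+c$ for constants $c$, and $\mathrm EX\le N(X)$.*
2. *If $c_j\ge0$ and $\sum_jc_j\le1$, then $N(\sum_jc_jX_j)\le\sum_jc_jN(X_j)$.*
3. *$N(\max_{1\le j\le p}X_j)\le\max_jN(X_j)+\theta^{-1}\log p$.*
4. *If $Z\sim\mathcal N(0,\tau^2)$ is independent of $X$, then $N(X+Z)=N(X)+\theta\tau^2/2$.*

*Proof:* Item 1 follows from the definition and Jensen's inequality. Item 2 is Hölder's inequality, with any unused weight assigned to the zero variable. Item 3 follows from $\exp(\theta\max_jX_j)\le\sum_j\exp(\theta X_j)$. Item 4 follows from independence and $\mathrm E\exp(\theta Z)=\exp(\theta^2\tau^2/2)$. ∎

After conditioning, each variable in the proof of Theorem 3 is a Lipschitz function of finitely many Gaussians, so the lemma applies.

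### B. Kalman Gains in the Examples

When $H_t^i=I$ and all covariances are scalar multiples of $I$, the filter of [1] reduces to

$$P_t^-=P_{t-1}+\mathcal W_t,\qquad\alpha_t=\frac{P_t^-}{P_t^-+\Sigma_t},\qquad P_t=(1-\alpha_t)P_t^- .$$

Tune it with measurement variance $\varsigma$, process variance $\varsigma\alpha^2/(1-\alpha)$, and $P_0=\alpha\varsigma$. Then $P_t=\alpha\varsigma$ and $\alpha_t=\alpha$ for all $t$, as used in Theorem 2 and Section IV-C. If instead $\mathcal W_t\ge\Sigma_t>0$, as in Section IV-B, then $P_t^-\ge\Sigma_t$ and so $1/2\le\alpha_t<1$.
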